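\documentclass[authoryear,preprint,12pt]{elsarticle}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{satz}{Theorem}
\newtheorem{prop}{Proposition}

\newcommand{\e}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\pto}{\overset{P}{\longrightarrow}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\av}{av}

\begin{document}

\begin{frontmatter}

\title{Semicircle law for generalized elliptical populations with unknown center}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tyler's M-estimator is distribution-free for generalized elliptical populations, provided that the center is known. This paper removes that assumption for populations without an atom at the center. The center turns out not to be identifiable: two centers and two shape matrices can describe the same population if and only if the shapes are proportional on the hyperplane orthogonal to the difference of the centers. To first order, nothing else is lost. If the dimension $d$ and the sample size $n$ go to infinity with $d/n\to0$, then Tyler's M-estimator at a suitable data-driven point agrees with the one at the true center, on a hyperplane and up to scale, with relative error $o_P(\sqrt{d/n})$. It therefore obeys the semicircle law, with at most one outlier on each side. The Cauchy maximum likelihood estimator for scatter, assuming that it exists, obeys the Mar\v{c}enko-Pastur law if $d/n$ has a limit in $(0,1)$. If $d/n\to0$, it obeys the semicircle law for all such populations if and only if $n=o(d^4/\log d)$. For $n\geq d^2$, $\log n=o(d)$ and any fixed $\varepsilon>0$, the error $\varepsilon\sqrt{d/n}$ is attained in polynomial time outside a bounded number of directions.
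\end{abstract}

\end{frontmatter}

\section{Introduction}

The eigenvalues of a large scatter matrix are usually judged by comparing them with those that pure noise would produce. For a symmetric matrix $A$ with eigenvalues $\lambda_1(A)\leq\ldots\leq\lambda_d(A)$, the object of this comparison is the empirical spectral distribution (ESD)
$$F^A(x)=\frac1d\,\#\{i:\lambda_i(A)\leq x\}.$$
Two limits are classical for the sample covariance matrix $S_0$ of $n$ standard normal vectors in $\R^d$, as $d\to\infty$. If $d/n\to y_0\in(0,1)$, the ESD of $S_0$ converges to the law of \citet{mp}, which has the density
\begin{equation}
\label{mplaw}
\frac{\sqrt{(a_+-x)(x-a_-)}}{2\pi xy_0},\qquad a_-\leq x\leq a_+,\quad a_\pm=(1\pm\sqrt{y_0})^2 .
\end{equation}
If $d/n\to0$, \citet{by} show that the ESD of $\sqrt{n/d}\,(S_0-I)$ converges to the semicircle law, which has the density
\begin{equation}
\label{semi}
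\frac{1}{2\pi}\sqrt{4-x^2},\qquad -2\leq x\leq2 .
\end{equation}

Both benchmarks fail when the observations have heavy-tailed radii. \citet{fg} restore (\ref{semi}) by replacing $S_0$ with the M-estimator of \citet{tyler}. Their theorem covers generalized spherical populations, in which the radius may be negative, may depend on the direction and need not have any moments. They also conjecture the analogue of (\ref{mplaw}), which is proved by \citet{zcs}. Further high-dimensional theory is due to \citet{dumbgen}, \citet{gln} and \citet{fm}, and \citet{lr} obtain error bounds of optimal order. See \citet{feng} for a recent account of the elliptical case.

In these results the center is known, or the population is symmetric about it. The usual ways to deal with an unknown center are joint estimation \citep{tyler,hr} and pairwise differences \citep{dumbgen}, and both rest on symmetry. The generalized class, however, was introduced in order to model asymmetry \citep{frahm,fj}. Its spatial signs need not have mean zero, and its pairwise differences need not belong to the class. Its robustness has thus been available only to a statistician who is told the center.

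We determine what can be done without this information. The center cannot be identified at all, and no affine equivariant estimator can keep both extreme eigenvalues under control. Nevertheless, one can choose a point from the data at which Tyler's M-estimator is, on a hyperplane, as accurate as at the true center. This gives the semicircle law whenever $d/n\to0$. We also find the exact range, $n=o(d^4/\log d)$, in which a classical and easily computed estimator achieves the same law, and we show that this range is not a barrier for polynomial-time methods.

Section \ref{results} introduces the estimators and states the theorems. They are proved in Section \ref{proofs}, and the last section lists some open questions.

\section{Tyler's M-estimator with an unknown center}
\label{results}

A random vector is \textit{generalized elliptical} with center $\mu$ and positive definite shape matrix $\Omega=\Lambda\Lambda^t$ if it is distributed as $\mu+R\Lambda U$, where $U$ is uniform on the unit sphere $S^{d-1}$ and $R$ is a real random variable that may depend on $U$. We always assume $P(R=0)=0$. The shape matters only up to a scalar factor, and $\Omega=I$ is the \textit{generalized spherical} case. Our sampling model is slightly wider than i.i.d. sampling from such a population:
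\begin{equation}
\label{model}
X_j=\mu+R_j\Lambda U_j,\qquad 1\leq j\leq n .
\end{equation}
Here $U_1,\ldots,U_n$ are independent and uniform on $S^{d-1}$, while the nonzero radii $R_j$ may depend in any way on each other and on all of $U_1,\ldots,U_n$.

Tyler's M-estimator of nonzero vectors $x_1,\ldots,x_N$ in a $k$-dimensional space is the positive definite solution of
\begin{equation}
\label{tyl}
A=\frac kN\sum_{j=1}^N\frac{x_jx_j^t}{x_j^tA^{-1}x_j}.
\end{equation}
Zero vectors are always discarded beforehand. The solution exists and is unique up to scale if every proper subspace of dimension $l\geq1$ contains fewer than $Nl/k$ of the vectors \citep{kt,dt}. We write $T(m)$ for the estimator of the vectors $X_j-m$. The matrix $T:=T(\mu)$ does not depend on the radii, but it cannot be computed without $\mu$.

Since extreme eigenvalues will be unreliable, we leave them out of the normalization. For a positive definite $A$, let $A^\circ$ be the multiple of $\Lambda^{-1}A\Lambda^{-t}$ with $\lambda_2+\ldots+\lambda_{d-1}=d-2$, and set
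$$A^*:=\sqrt{\frac nd}\,(A^\circ-I).$$
For symmetric matrices, we write $A\approx_{k,\delta}B$ if there is $c>0$ such that $cA-B$ and $e^\delta B-cA$ each have at most $k$ negative eigenvalues. This holds, for instance, if $u^tBu\leq c\,u^tAu\leq e^\delta u^tBu$ on a subspace of codimension $k$. The relation is symmetric and invariant under changes of basis, and both parameters add along a chain. By Weyl's inequalities, it implies
\begin{equation}
\label{inter}
\lambda_{i-k}(B)\leq c\lambda_i(A)\leq e^\delta\lambda_{i+k}(B),\qquad k<i\leq d-k .
\end{equation}

Our main estimator looks for a point at which Tyler's M-estimator commutes with projections. For a unit vector $v$, let $\Pi_v=I-vv^t$, and let $T_v(m)$ be Tyler's M-estimator of the vectors $\Pi_v(X_j-m)$ in the space $v^\perp$. Define
$$h_v(A,B)=\log\frac{\max_{u\perp v}\,u^tAu/u^tBu}{\min_{u\perp v}\,u^tAu/u^tBu},\qquad D(m)=\sup_{|v|=1}h_v\big(T(m),T_v(m)\big),$$
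with $D(m)=\infty$ if one of these estimators does not exist uniquely. The criterion $D$ is affine invariant, because $T_v(m)$ can be read as a quadratic form on the linear functionals that vanish on $v$. Let $\hat\mu$ be any point with $D(\hat\mu)\leq\inf D+1/n$, and put
$$\hat T:=T(\hat\mu).$$

The second estimator is classical. Apply (\ref{tyl}) to the vectors $(X_j^t,1)^t$ in $\R^{d+1}$ and write the solution as
\begin{equation}
\label{lift}
Q=\begin{pmatrix}A&b\\ b^t&s\end{pmatrix},\qquad C:=A-\frac{bb^t}{s}.
\end{equation}
Up to scale, $C$ is the scatter part of the maximum likelihood estimator for the multivariate Cauchy distribution \citep{ktv,amr}. It exists almost surely if $n>d+1$ and the sample is i.i.d. from a population that gives no mass to affine hyperplanes.

\begin{satz}
\label{th1}
Let $d\geq2$ and $\mu\neq\mu'$. There is a distribution that is generalized elliptical both with the parameters $(\mu,\Omega)$ and with $(\mu',\Omega')$ if and only if $u^t\Omega u/u^t\Omega'u$ is constant over all nonzero $u\perp\mu'-\mu$. Further, for all $n$ and $L$ and every positive definite, affine equivariant shape estimator $V$, there is a generalized spherical population with $P(\lambda_d(V)/\lambda_1(V)>L)\geq1/2$.
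\end{satz}

\begin{satz}
\label{th2}
Assume (\ref{model}), let $d\to\infty$ with $d/n\to0$, and set $\eta=d^{-1/2}+(d/n)^{1/2}$. Then
\begin{enumerate}
\item there are $c>0$ and a hyperplane on which $u^tTu\leq c\,u^t\hat Tu\leq e^\delta u^tTu$, where $\delta$ depends only on $U_1,\ldots,U_n$ and
$$\delta=O_P\Big(\eta\log(1/\eta)\sqrt{d/n}\Big)=o_P\Big(\sqrt{d/n}\Big),$$
\item the ESD of $\hat T^*$ converges in probability to the semicircle law (\ref{semi}), and
\item $\lambda_2(\hat T^*)\pto-2$ and $\lambda_{d-1}(\hat T^*)\pto2$.
\end{enumerate}
\end{satz}

\begin{satz}
\label{th3}
Assume (\ref{model}), suppose that $C$ exists almost surely, and let $d\to\infty$.
\begin{enumerate}
\item If $d/n\to y_0\in(0,1)$, the ESD of $C^\circ$ converges in probability to (\ref{mplaw}), and $\lambda_2(C^\circ)\pto a_-$, $\lambda_d(C^\circ)\pto a_+$.
\item If $d/n\to0$ and $n=o(d^3/\log^2d)$, then $C\approx_{1,\delta}T$ with $\delta=o_P(\sqrt{d/n})$, and $\lambda_2(C^*)\pto-2$, $\lambda_d(C^*)\pto2$.
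\item Let $d/n\to0$. If $n=o(d^4/\log d)$, the ESD of $C^*$ converges in probability to (\ref{semi}). Otherwise, this convergence fails for i.i.d. samples from a sequence of generalized spherical populations whose radius takes only the values $1$ and $d$.
\end{enumerate}
\end{satz}

In the last theorem, an operation is an arithmetic operation on real numbers, a comparison, or the extraction of a real root of a univariate polynomial.

\begin{satz}
\label{th4}
For every $\varepsilon>0$ there are an integer $k$ and an estimator $\tilde T$, computable with $O(n^k)$ operations, with the following property. If (\ref{model}) holds, $d\to\infty$, $n\geq d^2$ and $\log n=o(d)$, then
$$P\Big(\tilde T\approx_{k,\,\varepsilon\sqrt{d/n}}T\Big)\to1 .$$
\end{satz}

Theorems \ref{th1} and \ref{th2} match. Two valid shape matrices of one population need only agree on a hyperplane, and on a hyperplane $\hat T$ has the accuracy of $T$, including the constant. The point $\hat\mu$ is not claimed to be close to $\mu$. For an arbitrary $\Omega$, it follows that a multiple of $\hat T$ has its $i$-th eigenvalue between
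$$\Big(1-(2+o_P(1))\sqrt{d/n}\Big)\lambda_{i-1}(\Omega)\quad\text{and}\quad\Big(1+(2+o_P(1))\sqrt{d/n}\Big)\lambda_{i+1}(\Omega)$$
for all $1<i<d$ at once. As the radii in (\ref{model}) are arbitrary, volatility clustering and leverage effects are covered along with skewness and heavy tails.

Theorem \ref{th3} is the practical counterpart. In its first two parts, the one eigenvalue that is lost is the smallest, so that the unknown center does not create a spurious leading principal component. The threshold in the third part has a simple origin. The estimator $C$ pays for the center by giving up a fraction $1/(d+1)$ of the weight of the sample, and the radii decide which observations lose it. This allows a bias of order $d^{-3/2}\sqrt{\log d}$ in a typical eigenvalue, which reaches $\sqrt{d/n}$ at $n=d^4/\log d$.

\section{Proof of the theorems}
\label{proofs}

We denote the spectral norm by $\|\cdot\|_2$, the trace norm by $\|\cdot\|_*$ and the average $n^{-1}\sum_{j=1}^n$ by $\av$. The letter $K$ stands for positive absolute constants that may change from line to line. Further,
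$$y=\frac dn,\qquad\eta=\frac1{\sqrt d}+\sqrt y,\qquad\kappa=\eta\log\frac e\eta,\qquad\beta=\frac1{\sqrt n}+y+\frac{\log d}d ,$$
so that $\beta\leq K\eta$ for $n\geq d$. Bernstein's inequality, concentration on the sphere, nets, symmetrization and contraction are used as in \citet{vershynin}.

\begin{proof}[Proof of Theorem \ref{th1}]
Let $v=\mu'-\mu$, and let $\Pi$ be the orthogonal projection onto $v^\perp$. If $X$ has both representations, then $\Pi(X-\mu)=\Pi(X-\mu')$. The line spanned by this vector has the law of the line spanned by a $N(0,\Pi\Omega\Pi)$ vector, and likewise with $\Omega'$. The line spanned by a $k$-dimensional $N(0,M)$ vector has a density proportional to $(u^tM^{-1}u)^{-k/2}$, which determines $M$ up to scale. Thus the condition is necessary.

Conversely, scale the shapes so that $\Pi\Omega\Pi=\Pi\Omega'\Pi$. Draw $Y\sim N(0,\Pi\Omega\Pi)$. Given $Y$, draw scalars $\alpha,\alpha'$ independently in such a way that $Y+\alpha v\sim N(0,\Omega)$ and $Y+\alpha'v\sim N(0,\Omega')$. Their conditional variances are positive, so $\alpha\neq\alpha'$ almost surely. Then
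$$X:=\mu+\frac{Y+\alpha v}{\alpha-\alpha'}=\mu'+\frac{Y+\alpha'v}{\alpha-\alpha'}$$
has both representations.

For the last claim, take $|v|=1$, $\Omega=I$ and $\Omega'=I+L^2vv^t$. The product of the condition numbers of $V$ and $\Omega'^{-1/2}V\Omega'^{-1/2}$ is at least $1+L^2$. Hence one of them exceeds $L$ with probability at least $1/2$. By equivariance, $X$ or $\Omega'^{-1/2}X$ is the required population.
\end{proof}

The vector $X$ in this proof is multivariate Cauchy, and the construction reflects the projective invariance of that family \citep{km}.

By affine invariance, we assume from now on that $\mu=0$ and $\Lambda=I$. Put
$$Z_j=dU_jU_j^t-I,\qquad S=d\av U_jU_j^t=I+\av Z_j .$$
We need three propositions. The first bounds the influence of every small part of the sample, in the manner of the regularity conditions used in robust estimation \citep{dkk}.

\begin{prop}
\label{p1}
Let $n\geq d$. With probability at least $1-K/n-Ke^{-n/d}$, we have $\|S-I\|_2\leq K\eta$ and
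\begin{align}
\|\av c_jZ_j\|_2&\leq K\Big(\sqrt{ty}+y+t\log(e/t)\Big),\label{op}\\
\|\av c_jZ_j\|_*&\leq K\Big(d\sqrt{ty}+t\sqrt{d\log(e/t)}\Big),\label{nuc}\\
\av|U_j^tBU_j|&\leq K\eta\|B\|_2,\label{quad}
\end{align}
simultaneously for all $t\in(0,1]$, all $c_j\in[-1,1]$ with $\av|c_j|\leq t$ and all symmetric $B$ with $\tr B=0$. Moreover, $\|S-I\|_2=O_P(\sqrt y)$.
\end{prop}

\begin{proof}
Fix a set $J$ of $s$ indices. For a unit vector $u$, the variable $u^tZ_ju$ is centered and subexponential with absolute constants. For a symmetric $B$ with $\|B\|_2\leq1$, the variable $\tr(BZ_j)$ is a centered, $2d$-Lipschitz function of $U_j$, and so it is subgaussian with variance proxy $Kd$. Using nets of $9^d$ vectors and $5^{d^2}$ matrices, we obtain, with probability at least $1-4e^{-x}$,
$$\Big\|\sum_{j\in J}Z_j\Big\|_2\leq K\Big(\sqrt{s(d+x)}+d+x\Big),\qquad\Big\|\sum_{j\in J}Z_j\Big\|_*\leq K\sqrt{sd(d^2+x)} .$$
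The two claims on $S$ follow with $s=n$, taking $x=n/d$ or $x$ fixed.

Next take $x=2s\log(en/s)$ and a union bound over $s$ and the at most $(en/s)^s$ sets of size $s$. The failure probability is at most $K/n$. This proves (\ref{op}) and (\ref{nuc}) for indicators, with $t=s/n$. Nonnegative weights are mixtures of indicators, $c_j=\int_0^1\id\{c_j>\tau\}\,\mathrm d\tau$. Both right-hand sides are increasing and concave in $t$, so Jensen's inequality extends the bounds to such weights. Signed weights are split into their two parts.

For traceless $B$ with $\|B\|_2\leq1$, we have $\e|U_j^tBU_j|\leq K/\sqrt d$. With independent random signs $\sigma_j$, symmetrization and contraction give
$$\e\sup_B\av|U_j^tBU_j|\leq\frac K{\sqrt d}+K\,\e\|\av\sigma_jU_jU_j^t\|_*\leq K\eta ,$$
because the last matrix has expected squared Frobenius norm $1/n$. One observation changes the supremum by at most $1/n$. The bounded differences inequality now yields (\ref{quad}).
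\end{proof}

The next proposition is deterministic. It linearizes a weighted form of (\ref{tyl}) in the spectral norm. Related arguments for the unweighted equation are found in \citet{dumbgen} and \citet{lr}.

\begin{prop}
\label{p2}
Let $V_1,\ldots,V_n$ be unit or zero vectors in $\R^k$, and let $a_j\in[0,2]$, with $a_j=0$ if $V_j=0$. Put $S_a=k\av a_jV_jV_j^t$. Suppose that
\begin{enumerate}
\item[(a)] $\|S_a-I\|_2\leq K\eta$,
\item[(b)] $\av|V_j^tBV_j|\leq K\eta\|B\|_2$ for all traceless symmetric $B$,
\item[(c)] $k\|\av c_jV_jV_j^t\|_2\leq Kt\log(e/t)$ whenever $|c_j|\leq1$, $\av|c_j|\leq t$ and $\eta\leq t\leq1$.
\end{enumerate}
Let $A=I+\Delta$ be positive definite with $\tr A=k$ and
$$A=k\av w_jV_jV_j^t,\qquad w_j=\frac{a_j}{V_j^tA^{-1}V_j}\quad(w_j=0\text{ if }V_j=0).$$
If $\eta$ is below a sufficiently small absolute constant, then
\begin{gather*}
\|\Delta\|_2\leq2\|S_a-I\|_2,\qquad\|A-S_a\|_2\leq K\kappa\|\Delta\|_2,\\
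\max_j|w_j-a_j|\leq K\|\Delta\|_2,\qquad\av|w_j-a_j|\leq K\eta\|\Delta\|_2 .
\end{gather*}
\end{prop}

\begin{proof}
Taking the trace of the equation, before and after multiplication by $A^{-1}$, gives $\av w_j=\av a_j=1$. The Cauchy-Schwarz inequality gives $w_j\leq a_jV_j^tAV_j=a_j(1+V_j^t\Delta V_j)$. Therefore, by (a), (b) and (c),
$$\lambda_k(\Delta)\leq K\eta+K\kappa\|\Delta\|_2\leq K\eta+K\kappa\max\{1,\lambda_k(\Delta)\},$$
so that $\lambda_k(\Delta)\leq K\kappa$. Hence $w_j\leq a_j(1+K\kappa)$. Since the two averages agree, $\av|w_j-a_j|\leq K\kappa$. Now (a) and (c) show that $\|\Delta\|_2\leq K\kappa\log(e/\kappa)$, which is small.

We may thus expand
$$w_j-a_j=a_j\Big(V_j^t\Delta V_j+O(\|\Delta\|_2^2)\Big).$$
With (a), (b) and (c), this gives $\|A-S_a\|_2\leq K(\kappa+\|\Delta\|_2)\|\Delta\|_2\leq\|\Delta\|_2/2$. Consequently $\|\Delta\|_2\leq2\|S_a-I\|_2\leq K\eta$, and the other claims follow from the same expansion.
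\end{proof}

The third proposition says that $D$ is small at the true center. We write $T_v=T_v(0)$ and normalize by $\tr T=d$ and $\tr T_v=d-1$.

\begin{prop}
\label{p3}
Let $\eta$ be sufficiently small. Almost surely, $T$ and all $T_v$ exist uniquely. On the event of Proposition \ref{p1},
$$\|T-S\|_2\leq K\kappa\|S-I\|_2,\qquad\sup_v\|T_v-\Pi_v\|_2\leq K\eta .$$
If $d\to\infty$ and $y\to0$, then
$$\sup_v\|T_v-\Pi_vT\Pi_v\|_2=O_P(\kappa\sqrt y).$$
\end{prop}

\begin{proof}
Almost surely, any $d$ of the $U_j$ are linearly independent. Then, for every $v$, at most one $\Pi_vU_j$ vanishes, and a proper $l$-dimensional subspace of $v^\perp$ contains at most $l+1$ of these vectors. As $n\geq2d$, the estimators exist uniquely. The bound on $T$ is Proposition \ref{p2} with $V_j=U_j$ and $a_j=1$, whose assumptions follow from Proposition \ref{p1}.

Fix $v$ and write $\Pi=\Pi_v$, $e_j=(v^tU_j)^2$ and $V_j=\Pi U_j/|\Pi U_j|$, with $V_j=0$ if $\Pi U_j=0$. Then
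$$\Pi U_jU_j^t\Pi=(1-e_j)V_jV_j^t,\qquad\av e_j=\frac{v^tSv}d\leq\frac2d .$$
The set $J=\{j:e_j>1/2\}$ has at most $4n/d$ elements. By (\ref{op}) with $t=4/d$, this improves to
$$\frac dn|J|\leq2d\av\id_J(j)(v^tU_j)^2\leq K\beta .$$
Outside $J$, the matrix $V_jV_j^t$ is $\Pi U_jU_j^t\Pi$ times a factor in $[1,2]$. Treating $J$ and its complement separately, we see that (\ref{quad}) and (\ref{op}) imply (b) and (c) for the $V_j$, with $k=d-1$. In the same way, applying (\ref{op}) to the weights $e_j/(1-e_j)$ outside $J$, we get $d\|\av e_jV_jV_j^t\|_2\leq K\beta$. For $S_v=(d-1)\av V_jV_j^t$, this means
\begin{equation}
\label{crude}
\|S_v-\Pi S\Pi\|_2\leq K\beta .
\end{equation}
So (a) holds as well, where $a_j=1$, or $a_j=n/(n-1)$ for the remaining vectors if one is discarded. Proposition \ref{p2} gives
$$\|T_v-S_v\|_2\leq K\kappa\|S_v-\Pi\|_2+K/n ,$$
and in particular $\|T_v-\Pi\|_2\leq K\eta$.

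It remains to show that $\sup_v\|S_v-\Pi S\Pi\|_2=O_P(\kappa\sqrt y)$. For $n\leq d^2$, we have $\beta\leq K\kappa\sqrt y$, and (\ref{crude}) suffices. For $n>d^2$, we use the identity
$$S_v-\Pi=\frac{d-1}d\,\Pi(S-I)\Pi+\frac{v^t(S-I)v}d\,\Pi+F_v,$$
where $F_v=\av e_j\big((d-1)V_jV_j^t-\Pi\big)$. Only $F_v$ has to be bounded. For orthonormal $u,v$, we have $u^tF_vu=\av f_{u,v}(U_j)$ with
$$f_{u,v}(U_j)=e_j\big((d-1)(u^tV_j)^2-1\big).$$
The two factors are independent. The first lies in $[0,1]$ and has second moment at most $3/d^2$. The second is centered and subexponential.

We apply Lemma 3.4.3 of \citet{vw}. Put $\|f\|_B^2=2\e(e^{|f|}-1-|f|)\leq\e f^2e^{|f|}$. The lemma states that if $\|f\|_B\leq\sigma$ throughout a class, and $N(s)$ brackets of $\|\cdot\|_B$-size $s$ cover the class, then
$$\e\sup_f|\av f-\e f|\leq K\Big(\frac H{\sqrt n}+\frac{H^2}{\sigma^2n}\Big),\qquad H=\int_0^\sigma\sqrt{1+\log N(s)}\,\mathrm ds .$$
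After multiplication by a small absolute constant, our functions are centered and satisfy $\|f\|_B\leq\sigma:=K/d$. If $(u,v)$ is within distance $\rho\leq d^{-2}$ of $(u_0,v_0)$, then
$$|f_{u,v}(U)-f_{u_0,v_0}(U)|\leq g(U):=Kd\min\big\{1,\rho/|\Pi_{v_0}U|\big\}.$$
Since $P(|\Pi_{v_0}U|\leq x)\leq x^{d-1}$, we have $\e g^4\leq K(d\rho)^4$. Distinguishing whether $|\Pi_{v_0}U|$ exceeds $1/d$, we also have $\e e^{4g}\leq K+e^{Kd}d^{1-d}\leq K$. Hence $\|2g\|_B\leq Kd\rho$, and $\log N(s)\leq Kd\log(d/s)$. This gives $H\leq K\sqrt{(\log d)/d}$ and, as $n>d^2$,
$$\e\sup_v\|F_v\|_2\leq K\Big(\sqrt{\frac{\log d}{dn}}+\frac{d\log d}n\Big)\leq K\kappa\sqrt y .$$
\end{proof}

We also record that the trimmed normalization is harmless. Let $\tr A=d$, $\|A-I\|_2\leq1$ and $B\approx_{1,\delta}A$, with $\delta\leq1$ and constant $c$. Summing (\ref{inter}) over $i$ gives
\begin{equation}
\label{norm}
B^\circ=\Big(1+O\big(\delta+\|A-I\|_2/d\big)\Big)\,cB .
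\end{equation}

\begin{proof}[Proof of Theorem \ref{th2}]
Proposition \ref{p3} shows that $D(0)=O_P(\kappa\sqrt y)$. Choose a unit vector $v$ of which $\hat\mu$ is a multiple. The projection along $v$ does not see the error in the center, that is, $\Pi_v(X_j-\hat\mu)=\Pi_vX_j$ for all $j$. Hence $T_v(\hat\mu)=T_v(0)$. As for other minimum distance estimators \citep{dl}, the triangle inequality now gives
$$h_v(\hat T,T)\leq D(\hat\mu)+D(0)\leq2D(0)+1/n=:\delta .$$
This is the first part.

The theorem of \citet{fg} states that the ESD of $(T-I)/\sqrt y$ converges in probability to (\ref{semi}) and that its extreme eigenvalues converge in probability to $\pm2$. Together, these facts imply that its third smallest and third largest eigenvalues converge to $-2$ and $2$ as well. By (\ref{inter}) and (\ref{norm}), $\lambda_i(\hat T^*)$ lies between the eigenvalues of $(T-I)/\sqrt y$ with indices $i-1$ and $i+1$, up to an error $o_P(1)$ that is uniform in $1<i<d$. The other two parts follow.
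\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
In (\ref{lift}), we may replace $(X_j^t,1)^t$ by $(U_j^t,\alpha_j)^t$, where $\alpha_j=1/R_j$. The quadratic form of $Q^{-1}$ at this vector equals
$$q_j=U_j^tA^{-1}U_j+z_j^2,\qquad z_j^2=\frac{(\alpha_j-b^tA^{-1}U_j)^2}{\sigma},\qquad\sigma=s-b^tA^{-1}b>0 .$$
Put $\epsilon_j=z_j^2/q_j\in[0,1)$ and $a_j=(1+1/d)(1-\epsilon_j)$. Two blocks of (\ref{tyl}) read
\begin{equation}
\label{blocks}
A=d\av\frac{a_jU_jU_j^t}{U_j^tA^{-1}U_j},\qquad b=(d+1)\av\frac{\alpha_jU_j}{q_j}.
\end{equation}
The first equation implies $\av a_j=1$, so that $\av\epsilon_j=1/(d+1)$ and $\av|a_j-1|\leq2/d$. Further, $C\approx_{1,0}A$ and $\lambda_{i-1}(A)\leq\lambda_i(C)\leq\lambda_i(A)$. It is therefore enough to study $A$.

\textit{First part.} Write $U_j=g_j/|g_j|$ with independent standard normal vectors $g_j$, and let $S_0=\av g_jg_j^t$. By (\ref{blocks}), $A=\av w_jg_jg_j^t$ with $0<w_j\leq(d+1)/g_j^tA^{-1}g_j$. As in \citet{cps}, we look at the largest weight. Scale $A$ so that it equals $1$, and let $j$ be its index.

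The matrix $P$ with entries $P_{il}=g_i^tS_0^{-1}g_l/n$ is a uniformly distributed projection of rank $d$ in $\R^n$. Its diagonal entries are beta distributed and equal $y_0+o_P(1)$ uniformly. The Cauchy-Schwarz inequality gives
$$n^2P_{jj}^2\leq\big(g_j^tA^{-1}g_j\big)\big(g_j^tS_0^{-1}AS_0^{-1}g_j\big)\leq(d+1)\,n\sum_lw_lP_{jl}^2 .$$
Since $\sum_lP_{jl}^2=P_{jj}$, we obtain
$$\sum_l(1-w_l)P_{jl}^2\leq P_{jj}-\frac n{d+1}P_{jj}^2=o_P(1).$$
The off-diagonal part of the $i$-th row of $P$ has squared length $P_{ii}(1-P_{ii})$, and its direction is uniform on $S^{n-2}$. So, for fixed $\tau>0$, with probability tending to one, every row has at most $2\tau n$ entries with $P_{il}^2\leq\tau^2y_0(1-y_0)/n$. Thus $\av(1-w_l)\leq2\tau+o_P(1)$ for every $\tau$, that is, $\av(1-w_l)=o_P(1)$.

Consequently, $S_0-A$ is positive semidefinite with trace $o_P(d)$. The ESD of $A$ therefore converges to (\ref{mplaw}), and $\tr A/d\pto1$. For the edges, recall that the singular values of a $d\times N$ standard normal matrix, $N\geq d$, lie within $\sqrt d+x$ of $\sqrt N$ with probability at least $1-2e^{-x^2/2}$ \citep[Theorem II.13]{ds}. This gives $\lambda_d(A)\leq\lambda_d(S_0)\leq a_++o_P(1)$. With probability tending to one, all but $\lceil\tau n\rceil$ weights exceed $1-\tau$. Applying the same bound to all subsamples of size $n-\lceil\tau n\rceil$, with $x=K\sqrt{n\tau\log(e/\tau)}$, and letting $\tau\to0$ gives $\lambda_1(A)\geq a_--o_P(1)$. The opposite inequalities for $\lambda_2(A)$ and $\lambda_{d-1}(A)$ follow from the convergence of the ESD.

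\textit{Second part.} From here on, $y\to0$, we scale by $\tr A=d$, and we work on the event of Proposition \ref{p1}. With $V_j=U_j$, we have $S_a-S=\av(a_j-1)Z_j$, which has spectral norm at most $K\beta$ by (\ref{op}). Proposition \ref{p2} applies and gives
\begin{equation}
\label{Aop}
\|A-I\|_2=O_P\Big(\sqrt y+\frac{\log d}d\Big),\qquad\|A-S\|_2=O_P(\beta+\kappa\sqrt y).
\end{equation}
If $n=o(d^3/\log^2d)$, then $\beta=o(\sqrt y)$. Hence $\|A-T\|_2=o_P(\sqrt y)$ by Proposition \ref{p3}. We conclude as in the proof of Theorem \ref{th2}, using $\lambda_d(C)\leq\lambda_d(A)$ for the largest eigenvalue.

\textit{Third part.} Put $\gamma=\sqrt{n\log d}/d^2$, so that $\sqrt{(\log d)/d}=\gamma d\sqrt y$. With the weights of Proposition \ref{p2}, we have $A-S_a=\av(w_j-a_j)Z_j$. That proposition, (\ref{nuc}) and (\ref{Aop}) yield
\begin{equation}
\label{Anuc}
\|A-S_a\|_*\leq K\|A-I\|_2\big(d\sqrt y+\kappa\sqrt d\big)=o_P\big((1+\gamma)d\sqrt y\big).
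\end{equation}
Indeed, the only term in question is $\kappa(\log d)/\sqrt d$. It is $o(d\sqrt y)$ if $n\leq d^2$, and it is at most $K(\log d)^2/d=o(\gamma d\sqrt y)$ otherwise. Also, (\ref{nuc}) with $t=2/d$ gives
$$\|S_a-S\|_*\leq K(d^{-1/2}+\gamma)\,d\sqrt y .$$
By (\ref{norm}) and (\ref{Aop}), the normalization moves the eigenvalues $\lambda_2,\ldots,\lambda_d$ of $(C-I)/\sqrt y$ by $o_P(1+\gamma)$ only.

If $\gamma\to0$, then $\sum_i|\lambda_i(A)-\lambda_i(T)|\leq\|A-T\|_*=o_P(d\sqrt y)$. The semicircle law thus passes from $T$ to $A$, and then to $C^*$.

If $\gamma\not\to0$, pass to a subsequence on which $\gamma$ is bounded away from zero. Let $P_0$ be a fixed projection of rank $k=\lfloor d/2\rfloor$ and $B=P_0-(k/d)I$. Define $E=\{u:u^tBu\geq x\}$, where $x$ is such that $P(U\in E)=2/d$. The beta variable $U^tP_0U$ has density at least $K^{-1}\sqrt d\,e^{-Kdz^2}$ at $k/d+z$ for $|z|\leq1/4$. Hence $x\geq K^{-1}\sqrt{(\log d)/d}$. Our population has
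$$R=1\ \text{ if }U\in E,\qquad R=d\ \text{ otherwise}.$$
Write $\chi_j=\id\{U_j\in E\}$, so that $\av\chi_j=(2+o_P(1))/d$.

We first determine the $\epsilon_j$. By (\ref{Aop}), $U_j^tA^{-1}U_j=1+o_P(1)$ uniformly. So, with probability tending to one, (\ref{blocks}) and (\ref{op}) give for all unit vectors $u$
$$|u^tb|\leq K\big(d\av\chi_j\big)^{1/2}\big(d\av\chi_j(u^tU_j)^2\big)^{1/2}+K\av|u^tU_j|\leq K\sqrt\beta .$$
Thus $|b|=o_P(1)$, and $\epsilon_j=(1+o_P(1))/(1+\sigma)$ uniformly over all $j$ with $\chi_j=1$. As $\av\epsilon_j=1/(d+1)$, this forces $\sigma\geq1-o_P(1)$. For $\chi_j=0$, we then have $\epsilon_j\leq K\big(d^{-2}+(b^tA^{-1}U_j)^2\big)$, and this bound has average $o_P(1/d)$. Hence $\sigma\pto1$ and
$$\av|\epsilon_j-\chi_j/2|=o_P(1/d).$$
Now $S_a-S=(S-I)/d-(1+1/d)\av\epsilon_jZ_j$. Together with (\ref{nuc}) and (\ref{Anuc}), this gives
$$\big\|A-S+\tfrac12\av\chi_jZ_j\big\|_*=o_P\big((1+\gamma)d\sqrt y\big).$$

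The matrix $\e\chi_jZ_j$ is traceless and invariant under $O(k)\times O(d-k)$. It can therefore be written as $2\theta\sqrt yB$. Since $\tr B^2\leq d/4$ and $\e\chi_j\tr(BZ_j)\geq2x$, we have $\theta\geq\gamma/K$. The deviation of $\av\chi_jZ_j$ from its mean has expected squared Frobenius norm at most $2y$, and hence trace norm $O_P(\sqrt{dy})$. Altogether,
$$\frac1d\Big\|\frac{A-I}{\sqrt y}-\Big(\frac{S-I}{\sqrt y}-\theta B\Big)\Big\|_*=o_P(1+\theta).$$
Pass to a further subsequence with $\theta\to\theta_0\in(0,\infty]$. If $\theta_0=\infty$, the ESD of $C^*/\theta$ concentrates at $\pm1/2$, so the ESD of $C^*$ leaves every bounded interval. If $\theta_0<\infty$, the matrix $(S-I)/\sqrt y-\theta B$ has bounded norm with probability tending to one. The second moment of its ESD converges to $1+\theta_0^2/4$, because the cross term $\tr(B(S-I))/(d\sqrt y)$ is centered with variance at most $K/d^2$. The law (\ref{semi}) has second moment $1$. In neither case can it be the limit of the ESD of $C^*$.
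\end{proof}

The last proof rests on the observation that a bounded number of coordinates already measures the radii well enough. The search for a center then takes place in a space of fixed dimension.

\begin{proof}[Proof of Theorem \ref{th4}]
Fix a large integer $r\geq22$, and let a prime denote the first $r$ coordinates of a vector. For $m\in\R^r$ and $v\in S^{r-1}$, put $x_j=\Pi_v(X_j'-m)$. Suppose that at most one $x_j$ vanishes and that $M$ solves (\ref{tyl}) in $v^\perp$ for the nonzero ones. Set $\omega_j=1/x_j^tM^{-1}x_j$, with $\omega_j=0$ if $x_j=0$, and
$$W(m,v)=\av\omega_j(X_j-\bar X)(X_j-\bar X)^t,\qquad\bar X=\frac{\av\omega_jX_j}{\av\omega_j}.$$
Let $\delta=\varepsilon\sqrt y/3$. We claim that, if $r$ is large enough in terms of $\varepsilon$, then with probability tending to one
\begin{equation}
\label{claim}
W(\mu',v)\approx_{r+2,\,\delta}T\qquad\text{for all }v\in S^{r-1}.
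\end{equation}

To prove this, choose $\Lambda$ lower triangular. The reduction to $\mu=0$ and $\Lambda=I$ then acts affinely on the first $r$ coordinates and is still permitted. Write $U_j=g_j/|g_j|$ as before, and split $g_j$ into its first $r$ coordinates $g_j'$ and the remaining ones $g_j''$. By Proposition \ref{p3} in dimension $r$, with probability tending to one, $M$ exists uniquely for every $v$ and, when scaled to trace $r-1$, satisfies $\|M-\Pi_v\|_2\leq K/\sqrt r$. Let $\mathcal N$ be the deterministic set of all matrices $N=\Pi_vM^{-1}\Pi_v$ with $v$ and $M$ subject to this bound. The radii cancel in $\omega_jX_jX_j^t$, so that, for $x_j\neq0$,
$$r\omega_jX_jX_j^t=\frac{r}{g_j'^tNg_j'}\,g_jg_j^t .$$
Define the truncated weights $w_j(N)=\min\{r/g_j'^tNg_j',\,n^{1/5}\}$.

If two indices are truncated for the same $N$, then both vectors $g_j'$ lie within $K\sqrt r\,n^{-1/10}$ of the line spanned by $v$. One of them then lies within twice this distance of the line spanned by the other. The probability that such a pair exists is $O(n^{2-(r-1)/10})\to0$. So we may assume that at most one index is exceptional for each $N$. On the vectors $u$ with $u'=0$ that are orthogonal to $\bar X$ and to the exceptional $g_j$, the quadratic form of $rW(0,v)$ equals that of $\av w_j(N)g_j''g_j''^t$. These vectors form a subspace of codimension at most $r+2$.

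With probability tending to one, all $w_j$ are $n$-Lipschitz functions of $N$. It is thus enough to consider an $n^{-3}$-net of $\mathcal N$, which has $n^{O(r^2)}=e^{o(d)}$ elements. For a fixed $N$, the untruncated weight is $1+O(r^{-1/2})$ times $r$ divided by a chi-square variable with $r-1$ degrees of freedom. Hence $\e(w_j-1)^2\leq K/r$. As $(w_j-1)^2\leq n^{2/5}$, Hoeffding's inequality gives $\av(w_j-1)^2\leq K/r$ on the whole net. The weights are independent of the $g_j''$. Conditionally on them, Bernstein's inequality and a net of the sphere give
$$\big\|\av(w_j-1)(g_j''g_j''^t-I)\big\|_2\leq K\big(\sqrt{y/r}+n^{1/5}y\big),$$
with failure probability at most $2e^{-d}$ for each $N$, and so again on the whole net. Since $n\geq d^2$, we have $n^{1/5}y=o(\sqrt y)$. Further, $|\av w_j-1|\leq K/\sqrt r$ and $\|\av g_j''g_j''^t-I\|_2\leq K\sqrt y$ with probability tending to one. Therefore
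$$\big\|\av w_jg_j''g_j''^t-(\av w_j)\av g_j''g_j''^t\big\|_2\leq K\sqrt{y/r}.$$
Finally, $\|T-\av g_jg_j^t\|_2=o_P(\sqrt y)$ by \citet[Proposition 1]{fg}, which rests on \citet{dumbgen}. This proves (\ref{claim}).

Now fix $v_0\in S^{r-1}$. Call $m$, together with a solution $M$ at $v_0$, \textit{admissible} if for every $v$ there is a solution $M$ at $v$ such that
$$W(m,v)\approx_{2r+4,\,2\delta}W(m,v_0).$$
Let $\tilde T=W(m,v_0)$ for an admissible $m$, and $\tilde T=I$ if there is none. On the event (\ref{claim}), the point $\mu'$ is admissible. For any admissible $m$, choose $v$ such that $m-\mu'$ is a multiple of $v$. Then $W(m,v)$ and $W(\mu',v)$ are proportional, and so $\tilde T\approx_{3r+6,\,3\delta}T$.

It remains to count operations. Admissibility is a first-order formula in $O(r^2)$ real variables, namely $m$, $v$, the constant $c$, and two matrices $M$ with their inverses. We distinguish the $n+1$ possibilities for the vanishing $x_j$ and clear the positive denominators. The equations (\ref{tyl}) and the entries of $W$ then become polynomials of degree $O(n)$. By Descartes' rule, the number of negative eigenvalues of a symmetric matrix is read off from the signs of the coefficients of its characteristic polynomial. Here these coefficients have degree $O(nd)$. As the number of variables is fixed, all these polynomials can be expanded with polynomially many operations. For a fixed number of variables, a cylindrical algebraic decomposition with a sample point in each cell takes a number of operations that is polynomial in the number and the degrees of the polynomials \citep[Chapter 11]{bpr}. It decides the formula and supplies an admissible point if one exists.
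\end{proof}

\section{Outlook for future research}

Theorem \ref{th1} shows that at least one extreme eigenvalue must be given up. The estimator $C$ loses only one in the first two regimes of Theorem \ref{th3}, whereas $\hat T$ may lose two. We do not know whether a loss of one suffices for all sequences with $d/n\to0$.

We have no efficient algorithm for $\hat T$. The estimator of Theorem \ref{th4} is of theoretical interest only, since its exponent grows quickly as $\varepsilon\to0$. It would be useful to have a single polynomial-time estimator with the exact semicircle law beyond $n=d^4/\log d$.

Finally, an unknown center is a perturbation of rank one of the data matrix. Latent factors that depend on the noise are perturbations of higher rank, and the definition of $D$ extends to them by projecting along subspaces. It is an open question how fast their number may grow with $d$.

\begin{thebibliography}{99}

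\bibitem[Auderset et~al.(2005)]{amr} Auderset, C., Mazza, C., Ruh, E.A., 2005. Angular Gaussian and Cauchy estimation. J. Multivariate Anal. 93, 180--197.

\bibitem[Bai and Yin(1988)]{by} Bai, Z.D., Yin, Y.Q., 1988. Convergence to the semicircle law. Ann. Probab. 16, 863--875.

\bibitem[Basu et~al.(2006)]{bpr} Basu, S., Pollack, R., Roy, M.-F., 2006. Algorithms in Real Algebraic Geometry, 2nd ed. Springer.

\bibitem[Couillet et~al.(2015)]{cps} Couillet, R., Pascal, F., Silverstein, J.W., 2015. The random matrix regime of Maronna's M-estimator with elliptically distributed samples. J. Multivariate Anal. 139, 56--78.

\bibitem[Davidson and Szarek(2001)]{ds} Davidson, K.R., Szarek, S.J., 2001. Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, Vol. I. North-Holland, pp. 317--366.

\bibitem[Diakonikolas et~al.(2019)]{dkk} Diakonikolas, I., Kamath, G., Kane, D., Li, J., Moitra, A., Stewart, A., 2019. Robust estimators in high-dimensions without the computational intractability. SIAM J. Comput. 48, 742--864.

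\bibitem[Donoho and Liu(1988)]{dl} Donoho, D.L., Liu, R.C., 1988. The ``automatic'' robustness of minimum distance functionals. Ann. Statist. 16, 552--586.

\bibitem[D\"umbgen(1998)]{dumbgen} D\"umbgen, L., 1998. On Tyler's M-functional of scatter in high dimension. Ann. Inst. Statist. Math. 50, 471--491.

\bibitem[D\"umbgen and Tyler(2005)]{dt} D\"umbgen, L., Tyler, D.E., 2005. On the breakdown properties of some multivariate M-functionals. Scand. J. Statist. 32, 247--264.

\bibitem[Feng(2026)]{feng} Feng, L., 2026. High-dimensional data analysis for elliptically symmetric distributions. arXiv:2604.13944.

\bibitem[Frahm(2004)]{frahm} Frahm, G., 2004. Generalized Elliptical Distributions: Theory and Applications. Ph.D. thesis, University of Cologne.

\bibitem[Frahm and Glombek(2012)]{fg} Frahm, G., Glombek, K., 2012. Semicircle law of Tyler's M-estimator for scatter. Statist. Probab. Lett. 82, 959--964. arXiv:1004.3938.

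\bibitem[Frahm and Jaekel(2010)]{fj} Frahm, G., Jaekel, U., 2010. A generalization of Tyler's M-estimators to the case of incomplete data. Comput. Statist. Data Anal. 54, 374--393.

\bibitem[Franks and Moitra(2020)]{fm} Franks, C., Moitra, A., 2020. Rigorous guarantees for Tyler's M-estimator via quantum expansion. arXiv:2002.00071.

\bibitem[Goes et~al.(2020)]{gln} Goes, J., Lerman, G., Nadler, B., 2020. Robust sparse covariance estimation by thresholding Tyler's M-estimator. Ann. Statist. 48, 86--110.

\bibitem[Hettmansperger and Randles(2002)]{hr} Hettmansperger, T.P., Randles, R.H., 2002. A practical affine equivariant multivariate median. Biometrika 89, 851--860.

\bibitem[Kent and Tyler(1988)]{kt} Kent, J.T., Tyler, D.E., 1988. Maximum likelihood estimation for the wrapped Cauchy distribution. J. Appl. Statist. 15, 247--254.

\bibitem[Kent et~al.(1994)]{ktv} Kent, J.T., Tyler, D.E., Vardi, Y., 1994. A curious likelihood identity for the multivariate t-distribution. Comm. Statist. Simulation Comput. 23, 441--453.

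\bibitem[Knight and Meyer(1976)]{km} Knight, F.B., Meyer, P.A., 1976. Une caract\'erisation de la loi de Cauchy. Z. Wahrsch. Verw. Gebiete 34, 129--134.

\bibitem[Lau and Ramachandran(2025)]{lr} Lau, L.C., Ramachandran, A., 2025. Optimal bounds for Tyler's M-estimator for elliptical distributions. arXiv:2510.13751.

\bibitem[Mar\v{c}enko and Pastur(1967)]{mp} Mar\v{c}enko, V.A., Pastur, L.A., 1967. Distribution of eigenvalues for some sets of random matrices. Math. USSR Sb. 1, 457--483.

\bibitem[Tyler(1987)]{tyler} Tyler, D.E., 1987. A distribution-free M-estimator of multivariate scatter. Ann. Statist. 15, 234--251.

\bibitem[van der Vaart and Wellner(1996)]{vw} van der Vaart, A.W., Wellner, J.A., 1996. Weak Convergence and Empirical Processes. Springer.

\bibitem[Vershynin(2018)]{vershynin} Vershynin, R., 2018. High-Dimensional Probability. Cambridge University Press.

\bibitem[Zhang et~al.(2016)]{zcs} Zhang, T., Cheng, X., Singer, A., 2016. Mar\v{c}enko-Pastur law for Tyler's M-estimator. J. Multivariate Anal. 149, 114--123.

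\end{thebibliography}

\end{document}
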